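\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ua}{\underline{\alpha}}
\newcommand{\T}{\mathbb{T}}

\title{A Short Condition Number Analysis of the Enriched Additive Average
Schwarz Method for Mortar Finite Elements in Two Dimensions,
with a Correction for the Layer Coarse Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained condition number analysis of
the spectrally enriched additive average Schwarz method of Khademi,
Marcinkowski, Acharya and Rahman. The setting is two-dimensional, with shape
regular subdomains and meshes, the latter quasi-uniform along each subdomain
boundary. We work directly with an eigenvector of the preconditioned operator
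and need neither a stable splitting nor the abstract Schwarz theory. For the
first of their two coarse spaces, we obtain their bound $C\Lambda H/h$ for all
coefficients, where $\Lambda$ is the largest discarded local eigenvalue. For the
second, we show by an example that this bound is false if $C$ is to be
independent of the coefficient. We prove it with an explicit additional factor,
which the example attains up to a constant. This factor is at most $H/h$, and it
equals one if the coefficient takes its minimum over each subdomain in the
boundary layer. Changing one weight in the local eigenvalue problem removes it.

\medskip\noindent\textbf{Keywords:} Domain decomposition $\cdot$ Additive average
Schwarz method $\cdot$ Spectral coarse space $\cdot$ Mortar finite elements
\end{abstract}

\section{Introduction}

Two-level Schwarz methods precondition a finite element system by combining
independent subdomain problems with one coarse problem \cite{SBG,TW}. In the
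additive average Schwarz method of Bj{\o}rstad, Dryja and Vainikko \cite{BDV},
the subdomains do not overlap, and a coarse function has the same value at all
interior nodes of a subdomain. The method was carried over to mortar
discretizations in \cite{BDR}. Its behavior for coefficients that vary inside
the subdomains was studied in \cite{DS}.

For such coefficients, robustness can be recovered by adding local
eigenfunctions to the coarse space, see for instance \cite{GE,Spillane}, and
\cite{YDS,FLS} for nonoverlapping methods. Marcinkowski and Rahman \cite{MR}
proposed two enrichments of the average coarse space on matching grids. Type I
uses the minimum $\ua_i$ of the coefficient $\alpha$ over the subdomain
$\Omega_i$, and type II uses its minimum $\ua_{i,B}$ over the layer of triangles
touching $\partial\Omega_i$. Khademi, Marcinkowski, Acharya and Rahman
\cite{KMAR} extended both to mortar elements. Their main result
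\cite[Theorem~2]{KMAR} states, for both types, that
\begin{equation}\label{claim}
\kappa\le C\,\frac Hh\,\max_i\lambda^i_{M_i+1},
\end{equation}
where $\lambda^i_{M_i+1}$ is the largest eigenvalue on $\Omega_i$ whose
eigenfunction is left out of the coarse space. The constant $C$ is independent
of the mesh sizes and, according to their abstract, of the jumps of $\alpha$.

The shortest earlier argument known to us is that of \cite{MR}, which
\cite{KMAR} follows. It introduces local spectral projections and an enriched
interpolation operator. It estimates the average operator separately for each
type, by the trace theorem, the Poincar\'e inequality and scaling. It then builds
a stable splitting and applies the abstract Schwarz theory.

Our aim is to do without this machinery. The Schwarz operator is a sum of only
two orthogonal projections. If it has a normalized eigenvector with eigenvalue
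$\mu<1$, then the projection of this eigenvector onto the local spaces has energy
exactly $\mu/2$ and contains none of the selected eigenfunctions. The same energy
is at most $K\mu^2$, where $K$ comes from one estimate of the average operator.
Hence $\mu\ge1/(2K)$. That estimate is obtained for both types at once, by
integrating along a path near the subdomain boundary. Apart from elementary norm
equivalences for linear elements, no result is quoted in the proof.

Under the shape and mesh assumptions (A1) and (A2) below, this proves
\eqref{claim} for type I, with $C$ independent of $\alpha$. For type II, we must
depart from the claim of \cite{KMAR}, because \emph{\eqref{claim} is false with
$C$ independent of $\alpha$}. We prove it with the additional factor
\[
\max_i\,\min\{\ua_{i,B}/\ua_i,\;H_i/h_i\},
\]
and give an example in which this factor is attained up to a constant. Thus, for
type II, \eqref{claim} holds with a mesh independent constant for each fixed
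$\alpha$, and uniformly in $\alpha$ as long as the ratios $\ua_{i,B}/\ua_i$ are
bounded. We also give a modification of type II that satisfies \eqref{claim}
uniformly for all coefficients.

Several of the ideas have earlier sources. The energy identity belongs to the
classical theory of two projections, which Bj{\o}rstad and Mandel \cite{BM}
applied to Schwarz methods. The path estimate is a boundary layer Poincar\'e
inequality of the kind used by Pechstein and Scheichl \cite{PS}, and the path is
selected as in the Courant--Lebesgue lemma. The reduction of the energy of the
average operator to a boundary norm is the one used in \cite{MR,KMAR}. Upper
bounds quadratic in $H/h$ that involve only the layer appear, for methods without
enrichment, in \cite{DS} and \cite[Lemma~3.2]{YDS}.

The paper proceeds as follows. Sections~\ref{sec:problem}--\ref{sec:enrich}
describe the discretization, the method and the coarse spaces.
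Section~\ref{sec:bound} contains the whole proof of the bound, and
Section~\ref{sec:example} contains the example.

\section{Discrete problem}\label{sec:problem}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with a geometrically
conforming partition into polygons $\Omega_1,\dots,\Omega_N$, $N\ge2$. Let
$\alpha\in L^\infty(\Omega)$ satisfy $\alpha\ge\alpha_0>0$, and put
\[
a_i(u,v)=\int_{\Omega_i}\alpha\,\nabla u\cdot\nabla v\,dx,\qquad
a(u,v)=\sum_{i=1}^Na_i(u,v).
\]
Each $\Omega_i$ has diameter $H_i$ and carries its own triangulation
$\mathcal T_i$. The boundary layer $\Omega_i^B$ is the union of the closed
triangles of $\mathcal T_i$ that meet $\partial\Omega_i$, and $h_i$ is the
largest diameter of these triangles. We set $H=\max_iH_i$, $h=\min_ih_i$ and
$\T=\mathbb R/\mathbb Z$. We make the following assumptions, with constants
independent of $i$.
\begin{itemize}
\item[(A1)] The subdomains are shape regular. That is, the sides of $\Omega_i$
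have length comparable to $H_i$, and there is a map
$\Phi_i:\T\times[0,1]\to\overline\Omega_i$ that takes $\T\times\{0\}$ onto
$\partial\Omega_i$ and for which $|\Phi_i(p)-\Phi_i(q)|$ is comparable to
$H_i\operatorname{dist}(p,q)$.
\item[(A2)] The triangles of $\mathcal T_i$ are shape regular, and those in
$\Omega_i^B$ have diameter comparable to $h_i$.
\end{itemize}
Every simple polygon satisfies (A1) with constants depending only on its shape:
$\Phi_i$ parametrizes the band between $\partial\Omega_i$ and a slightly smaller
polygon with parallel sides. In particular, (A1) holds uniformly for affine
images of a reference polygon with bounded distortion, as needed for the scaling
argument of \cite{KMAR}. For polygons with holes, see Remark~\ref{rem:holes}.
From now on, $C$, $C_1$ and the constants hidden in $\lesssim$ depend only on
those in (A1) and (A2).

Let $X_i$ consist of the continuous piecewise linear functions on $\mathcal T_i$
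that vanish on $\partial\Omega\cap\partial\Omega_i$. On each common side
$\Gamma_{ij}$ of two subdomains, one of the two meshes is declared nonmortar. The
mortar space $V_h$, see \cite{BMR}, consists of all
$u=(u_i)\in X_1\times\dots\times X_N$ such that
\[
\int_{\Gamma_{ij}}(u_i-u_j)\varphi\,ds=0
\]
for every $\Gamma_{ij}$ and every continuous $\varphi$ that is piecewise linear
on the nonmortar mesh and constant on its two end intervals. Taking $\varphi=1$
shows that $u_i$ and $u_j$ have the same mean over $\Gamma_{ij}$. Together with
the boundary condition, this makes $a$ an inner product on $V_h$. Given
$f\in L^2(\Omega)$, the discrete problem is to find $u_h^*\in V_h$ with
$a(u_h^*,v)=\int_\Omega fv\,dx$ for all $v\in V_h$.

\section{The additive average Schwarz method}\label{sec:method}

Let $V^{(i)}\subset V_h$ be the space of functions in $X_i$ that vanish on
$\partial\Omega_i$, extended by zero. For $u\in V_h$, take the mean of the mortar
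trace over each interface side of $\Omega_i$, and let $\overline u_i$ be the
arithmetic mean of these numbers. By the observation above, the side means may be
computed from $u_i$ itself. The function $I_0u\in V_h$ agrees with $u_i$ on
$\partial\Omega_i$ and equals $\overline u_i$ at the interior nodes of
$\mathcal T_i$, for every $i$. Since $I_0$ preserves the traces and depends only
on them,
\begin{equation}\label{I0}
I_0^2=I_0,\qquad I_0V^{(i)}=\{0\},\qquad u-I_0u\in V^{(1)}+\dots+V^{(N)}.
\end{equation}
Moreover, $\nabla I_0u=0$ on $\Omega_i\setminus\Omega_i^B$.

Given subspaces $W_i\subset V^{(i)}$, to be chosen in the next section, the
coarse space is
\[
V_0=I_0V_h+W_1+\dots+W_N.
\]
Let $T_0$ and $T^{(i)}$ be the $a$-orthogonal projections onto $V_0$ and
$V^{(i)}$. The additive Schwarz operator is
\[
T=T_0+P,\qquad P=T^{(1)}+\dots+T^{(N)}.
\]
Its matrix is the preconditioned matrix $\mathbf B_E^{type}\mathbf A$ of
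\cite{KMAR}. The spaces $V^{(i)}$ are mutually $a$-orthogonal, so $P$ is the
$a$-orthogonal projection onto their sum. By \eqref{I0}, the ranges of $T_0$ and
$P$ together span $V_h$. Hence $T$ is $a$-symmetric with eigenvalues in $(0,2]$.
We denote by $\kappa(T)$ the ratio of the largest to the smallest one.

\section{Enrichment of the coarse space}\label{sec:enrich}

We define
\[
\ua_i=\operatorname*{ess\,inf}_{\Omega_i}\alpha,\qquad
\ua_{i,B}=\operatorname*{ess\,inf}_{\Omega_i^B}\alpha,\qquad
\alpha_i^*=\max\Big\{\ua_i,\ \frac{h_i}{H_i}\,\ua_{i,B}\Big\},
\]
so that $\ua_i\le\alpha_i^*\le\ua_{i,B}$. Let
$b_i(u,v)=\int_{\Omega_i}\beta\,\nabla u\cdot\nabla v\,dx$, where the weight
$\beta$ is a constant $\beta_i$ on the layer and is given by the following table.
Types I and II are those of \cite{KMAR}, and type II$^*$ is our modification. The
last column lists the number $\rho_i=\max\{1,\beta_i/\alpha_i^*\}$.
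\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\text{type}&\beta=\beta_i\text{ on }\Omega_i^B&
\beta\text{ on }\Omega_i\setminus\Omega_i^B&\rho_i\\ \hline
\mathrm{I}&\ua_i&\ua_i&1\\
\mathrm{II}&\ua_{i,B}&\alpha&\min\{\ua_{i,B}/\ua_i,\ H_i/h_i\}\\
\mathrm{II}^*&\alpha_i^*&\alpha&1
\end{array}
\]
In every case $0<\beta\le\alpha$. We fix one type and omit it from the notation.
The generalized eigenvalue problem
\[
a_i(\psi_k^i,v)=\lambda_k^i\,b_i(\psi_k^i,v),\qquad v\in V^{(i)},
\]
has a basis of eigenfunctions $\psi_1^i,\dots,\psi_{n_i}^i\in V^{(i)}$ that is
orthogonal for both forms, with $\lambda_1^i\ge\dots\ge\lambda_{n_i}^i\ge1$. For
a given $0\le M_i<n_i$, we take
\[
W_i=\operatorname{span}\{\psi_k^i:\ k\le M_i\}.
\]
These are the spaces $\widetilde W_i^{type}$ of \cite[Section~5]{KMAR}. If all
eigenfunctions are kept, as in the matrix formulas of \cite[Section~4]{KMAR},
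then $V_0=V_h$ and trivially $\kappa(T)\le2$.

\section{On the bound for the condition number}\label{sec:bound}

We need only one estimate, which involves neither the type nor the
eigenfunctions.

\begin{lem}\label{lem:avg}
Assume {\rm(A1)} and {\rm(A2)}. For all $u\in V_h$ and $i=1,\dots,N$,
\[
\alpha_i^*\,\|\nabla I_0u\|_{L^2(\Omega_i)}^2\lesssim\frac{H_i}{h_i}\,a_i(u,u).
\]
\end{lem}

\begin{proof}
For $0<\delta\le1$, let $S_\delta=\Phi_i(\T\times[0,\delta])$ and
$U(s,t)=u_i(\Phi_i(s,t))$. By a change of variables, in which the powers of $H_i$
cancel,
\[
E:=\int_0^\delta\!\!\int_\T|\nabla U|^2\,ds\,dt
\lesssim\|\nabla u\|_{L^2(S_\delta)}^2.
\]
Choose $t_0\in(0,\delta)$ with $\int_\T|U_s(s,t_0)|^2ds\le E/\delta$, and put
$c=U(0,t_0)$. Going inward from $(s,0)$ to $(s,t_0)$, and then along $t=t_0$, we
get
\[
|U(s,0)-c|\le\int_0^\delta|U_t(s,t)|\,dt+\int_\T|U_s(\sigma,t_0)|\,d\sigma.
\]
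Squaring, using the Cauchy--Schwarz inequality and integrating in $s$ gives
\begin{equation}\label{path}
\|u_i-c\|_{L^2(\partial\Omega_i)}^2\lesssim H_i\,(\delta E+E/\delta)
\lesssim\frac{H_i}{\delta}\,\|\nabla u\|_{L^2(S_\delta)}^2.
\end{equation}
The number $\overline u_i-c$ is an average of side means of $u_i-c$, so
$(\overline u_i-c)^2\lesssim H_i^{-1}\|u_i-c\|_{L^2(\partial\Omega_i)}^2$. Hence
\eqref{path} also holds with $\overline u_i$ in place of $c$. Since
$I_0u-\overline u_i$ vanishes at the interior nodes, (A2) now yields
\[
\|\nabla I_0u\|_{L^2(\Omega_i)}^2
\lesssim\sum_{\text{nodes }x\in\partial\Omega_i}(u_i(x)-\overline u_i)^2
\lesssim\frac1{h_i}\|u_i-\overline u_i\|_{L^2(\partial\Omega_i)}^2
\lesssim\frac{H_i}{\delta h_i}\,\|\nabla u\|_{L^2(S_\delta)}^2.
\]
If $\alpha_i^*=\ua_i$, take $\delta=1$. Otherwise, take $\delta=\varepsilon
h_i/H_i$ with a constant $\varepsilon$ so small that
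$S_\delta\subset\Omega_i^B$. This is possible because the sum of the nodal basis
functions of the boundary nodes is $1$ on $\partial\Omega_i$, is $0$ outside the
layer, and has gradient $\lesssim1/h_i$. In both cases
$\alpha_i^*/\delta\lesssim\alpha$ on $S_\delta$, which proves the lemma.
\end{proof}

\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. For each of the three types and all
$0\le M_i<n_i$,
\[
\kappa(T)\le C\max_i\Big(\rho_i\,\frac{H_i}{h_i}\,\lambda_{M_i+1}^i\Big),
\]
where $C$ is independent of $\alpha$, $N$, the numbers $M_i$ and the mesh sizes.
In particular, \eqref{claim} holds for types {\rm I} and {\rm II}$^*$, and it
holds for type {\rm II} with $C$ replaced by
$C\max_i\min\{\ua_{i,B}/\ua_i,H_i/h_i\}$.
\end{thm}

\begin{proof}
Since $\beta\le\alpha$ and $\nabla I_0u$ is supported in the layers,
Lemma~\ref{lem:avg} gives, for all $u\in V_h$,
\begin{equation}\label{bI0}
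b_i(u-I_0u,u-I_0u)\le2a_i(u,u)+2\beta_i\|\nabla I_0u\|_{L^2(\Omega_i)}^2
\le C_1\rho_i\frac{H_i}{h_i}\,a_i(u,u)
\end{equation}
with $C_1\ge1$. Put $K=C_1\max_i\big(\rho_i\lambda_{M_i+1}^iH_i/h_i\big)\ge1$.

Let $Tu=\mu u$ with $0<\mu<1$ and $a(u,u)=1$, and put $z=Pu$. Then
$T_0u=\mu u-z$ and $a(u,z)=a(z,z)$. Therefore
\[
0=a(T_0u,\,u-T_0u)=a\big(\mu u-z,\,(1-\mu)u+z\big)=(1-\mu)\big(\mu-2a(z,z)\big),
\]
that is, $a(z,z)=\mu/2$.

Every $\psi\in W_i$ satisfies $T\psi=2\psi$, so $a(z,\psi)=a(u,\psi)=0$. Thus, on
$\Omega_i$, the function $z$ is a combination of the $\psi_k^i$ with $k>M_i$. In
particular, it is $b_i$-orthogonal to $W_i$. On the other hand, applying $I-I_0$
to $\mu u-z\in V_0$ and using \eqref{I0}, we find
\[
\mu(u-I_0u)-z\in W_1+\dots+W_N.
\]
By Pythagoras' theorem for $b_i$ and by \eqref{bI0},
\[
a_i(z,z)\le\lambda_{M_i+1}^i\,b_i(z,z)
\le\mu^2\lambda_{M_i+1}^i\,b_i(u-I_0u,u-I_0u)\le\mu^2K\,a_i(u,u).
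\]
Summation over $i$ gives $\mu/2\le\mu^2K$. Hence all eigenvalues of $T$ lie in
$[1/(2K),2]$, and $\kappa(T)\le4K$.
\end{proof}

\begin{rem}\label{rem:holes}
The map $\Phi_i$ serves only to prove \eqref{path}, to bound the perimeter and to
place $S_\delta$ in the layer. For a Lipschitz polygon with holes, \eqref{path}
with $\delta=1$, with $\Omega_i$ in place of $S_1$ and with $c$ the mean of $u_i$
is the usual combination of the trace and Poincar\'e inequalities, whose constant
depends on the shape. Theorem~\ref{thm:main} then holds with $\alpha_i^*$
replaced by $\ua_i$. The result for type I is therefore unchanged.
\end{rem}

\section{An example for the second coarse space}\label{sec:example}

In this section, we show that the factor $\rho_i$ cannot be omitted for type II.
Divide $\Omega=(-1,1)^2$ into four unit squares $\Omega_i$. Let $m\ge4$, and
choose integers $m_i\in[m,2m]$, equal or not. Divide $\Omega_i$ into
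$m_i\times m_i$ equal squares, and halve these parallel to the diagonal of
$\Omega_i$ through the origin. Then (A1) and (A2) hold uniformly, and
$H_i/h_i=m_i$. For $r\ge1$, let $\alpha=1$ on the layers $\Omega_i^B$ and
$\alpha=1/r$ elsewhere.

For type II, we have $b_i=a_i$ and $\rho_i=\min\{r,m_i\}$. All local eigenvalues
equal $1$, so any threshold larger than $1$, such as the value $50$ used in
\cite{KMAR}, selects $M_i=0$.

\begin{prop}\label{prop:example}
In this example, with $M_i=0$ for all $i$,
\[
\kappa(T)\ge\frac{m\min\{r,m\}}{160}.
\]
\end{prop}

\begin{proof}
The function $u(x,y)=1-\max\{|x|,|y|\}$ is continuous, is linear on every
triangle and vanishes on $\partial\Omega$, so $u\in V_h$. Since $|\nabla u|=1$
and each layer has area at most $4/m$,
\[
a(u,u)\le4\Big(\frac4m+\frac1r\Big)\le\frac{20}{\min\{r,m\}}.
\]
Consider $\Omega_1=(0,1)^2$. For $1\le k<m_1$, the function $I_0u$ goes from
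$1-k/m_1$ to $\overline u_1$ along the vertical edge joining $(k/m_1,0)$ to
$(k/m_1,1/m_1)$. This edge belongs to two triangles of the layer, each of area
$1/(2m_1^2)$, and no triangle has two vertical edges. Hence, whatever the value
of $\overline u_1$,
\[
a_1(I_0u,I_0u)\ge\sum_{k=1}^{m_1-1}\Big(1-\frac k{m_1}-\overline u_1\Big)^2
\ge\frac{(m_1-1)(m_1-2)}{12m_1}\ge\frac m{32}.
\]
The other three subdomains are treated in the same way, so
$a(I_0u,I_0u)\ge m/8$.

Now let $v=T^{-1}u$, so that $u=T_0v+Pv$. Since $V_0=I_0V_h$, \eqref{I0} gives
$I_0u=T_0v$. If $\mu_{\min}$ is the smallest eigenvalue of $T$, then
\[
a(I_0u,I_0u)=a(T_0v,v)\le a(Tv,v)=a(u,T^{-1}u)\le a(u,u)/\mu_{\min}.
\]
The largest eigenvalue of $T$ is at least $1$, and the assertion follows.
\end{proof}

For $r=m$, we obtain $\kappa(T)\ge m^2/160$, whereas the right-hand side of
\eqref{claim} is at most $2Cm$. For every $r\ge1$, the lower bound agrees with
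Theorem~\ref{thm:main} up to a constant.

The step that fails in \cite{KMAR} is at the end of the proof of Theorem~1 there.
It requires $\ua_{i,B}\|\nabla u\|_{L^2(\Omega_i)}^2\lesssim a_i(u,u)$, although
$\alpha$ may be much smaller than $\ua_{i,B}$ away from the layer. The same step
occurs in Lemma~2 of the arXiv version of \cite{MR}. Our test function is
continuous and the value of $\overline u_i$ plays no role, so the example with
all $m_i=m$ applies to the conforming layer method as well.

\section{Conclusion}

For shape regular subdomains and meshes in two dimensions, quasi-uniform along
each subdomain boundary, we have derived the condition number bound of the
enriched additive average Schwarz method from one estimate of the average
operator and one identity for an eigenvector. The bound \eqref{claim} holds
uniformly in the coefficient for type I. For type II, it needs the factor
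$\max_i\min\{\ua_{i,B}/\ua_i,H_i/h_i\}$, which cannot be omitted. Replacing the
layer weight $\ua_{i,B}$ by $\max\{\ua_i,(h_i/H_i)\ua_{i,B}\}$ restores
\eqref{claim} for all coefficients, and it leaves the method unchanged on every
subdomain where $\ua_{i,B}=\ua_i$.

\end{document}
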